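# Planning Is Harder than Averaging: Sample Complexity with a Simulator and an Unrestricted State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives matching upper and lower bounds on the number of simulator calls needed to plan at one state of a Markov decision process with $K$ actions and an unrestricted state space. For a fixed horizon $T$ and accuracy $\varepsilon$, the minimax sample complexity is of order $K^T\varepsilon^{-2}\log^{T-1}(1/\varepsilon)$. For a discount factor $\gamma$, the exponent of $1/\varepsilon$ exceeds two by an amount of order $\log(1+K\gamma^2\log(e/\gamma))/\log(1/\gamma)$, uniformly in $K$ and $\gamma$. In particular, the Monte Carlo exponent is unattainable at every positive discount factor, including those at which open-loop planning attains it. The lower bound holds even for optimal stopping with known transitions. The upper bound represents the optimal action by signed weights, built from a search that seldom changes its choice.

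## 1. Introduction

Planning with a simulator is a basic problem in reinforcement learning. A planner is given a state and can sample rewards and transitions. It must estimate the optimal value of that state or recommend a nearly optimal action. Kearns, Mansour and Ng (2002) showed that the number of samples need not depend on the number of states, but left a wide gap between their upper and lower bounds.

Two sources of difficulty are known. Averaging noisy rewards takes $\varepsilon^{-2}$ samples. Searching over action sequences takes $\varepsilon^{-\kappa}$ samples, where $\kappa=\log K/\log(1/\gamma)$. For open-loop planning, where later actions cannot depend on later states, these are the only two: Bubeck and Munos (2010) proved that the optimal exponent is $\max\{2,\kappa\}$. This paper shows that ordinary, closed-loop planning has a third source of difficulty, and determines its size.

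Our first contribution concerns a finite horizon $T$. We show that the sample complexity is
$$K^T\varepsilon^{-2}\Big(1+\frac{\log(1/\varepsilon)}{T}\Big)^{T-1}$$
up to an absolute constant per period. Each decision after the first therefore costs exactly one logarithm.

The second contribution concerns discounting. Here the logarithms accumulate to a power of $1/\varepsilon$. We find the excess of the optimal exponent over two, up to an absolute constant factor, for all $K$ and $\gamma$. The excess is always positive, so closed-loop planning is polynomially harder than open-loop planning whenever $K\gamma^2\le1$.

Both results come from near ties between actions. For the lower bound, we spread the advantage of an action over $\ell$ dyadic scales and give it a random sign. Every scale contributes equally to the value, while sampling effort that is efficient at one scale is inefficient at the others. This costs a factor $\ell$, and we show that the factors multiply across periods under arbitrary adaptive sampling. For the upper bound, we construct a multilevel estimator whose variance, summed over all scales, is bounded by a constant.

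### 1.1. Literature Review

Sparse sampling (Kearns et al., 2002) uses about $\varepsilon^{-2T}$ calls at horizon $T$ and $\varepsilon^{-O(\log(1/\varepsilon))}$ calls under discounting. Szörényi, Kedenburg and Munos (2014) and Grill, Valko and Munos (2016) obtain polynomial bounds that depend on the number of successors or on the distribution of action gaps. Beck, Jentzen, Kleinberg and Kruse (2023) obtain a polynomial bound on general state spaces by a multilevel fixed-point method, without a matching lower bound. To our knowledge, no earlier lower bound exceeds the order $\varepsilon^{-2}$ at a fixed horizon, or the exponent $\max\{2,\kappa\}$ under discounting.

A second line of work smooths the maximum over actions. Grill, Domingues, Ménard, Munos and Valko (2019) attain $\widetilde O(\varepsilon^{-4})$ under entropy regularization. Meunier, Reisinger and Zhang (2025) use multilevel methods for that problem, and Dam (2026) develops a second-order smoothing. We study the unsmoothed problem.

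A third line studies nested expectations. Giles and Goda (2019) and Zhou, Wang, Blanchet and Glynn (2023) attain $\varepsilon^{-2}$ under conditions that make near ties rare. Syed and Wang (2023) attain $\varepsilon^{-2}$ at fixed depth for smooth nonlinearities, and any exponent above two for Lipschitz ones. In the Lipschitz case, the standard multilevel allocation of Giles (2008) loses two logarithms per period. We show that for maxima one of them can be removed and the other cannot.

Section 2 defines the problem and Section 3 states the main results. Section 4 constructs the hard models. Section 5 describes the estimators and credits the techniques that we use. Section 6 concludes. Appendices A–C contain the proofs.

## 2. Setup

Consider a Markov decision process with an arbitrary measurable state space and actions $1,\dots,K$, where $K\ge2$. A simulator call at a state–action pair $(x,a)$ returns an independent draw of the reward $R\in[0,1]$ and the next state $X_+$. Put $Q_0=0$ and
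$$V_h(x)=\max_aQ_h(x,a),\qquad Q_{h+1}(x,a)=\mathrm E[R+\gamma V_h(X_+)\mid x,a].\tag{2.1}$$
In the finite-horizon problem, $\gamma=1$ and $(Q,V)=(Q_T,V_T)$. In the discounted problem, $\gamma\in(0,1)$ and $(Q,V)=\lim_h(Q_h,V_h)$.

A planner starts at a state $x_0$. It may randomize, and it may adaptively call the simulator at any state that it has seen. It returns a number $\widehat V$ and an action $\widehat a$. It is *$\varepsilon$-accurate* if, in every model, with probability at least $2/3$,
$$|\widehat V-V(x_0)|\le\varepsilon\qquad\text{and}\qquad Q(x_0,\widehat a)\ge V(x_0)-\varepsilon.\tag{2.2}$$
Our lower bounds remain valid if only one of these two requirements is imposed.

Let $\mathcal N_T(K,\varepsilon)$ and $\mathcal N_\gamma(K,\varepsilon)$ be the least worst-case number of calls of an $\varepsilon$-accurate planner in the two problems. Define
$$\underline p=\liminf_{\varepsilon\to0}\frac{\log\mathcal N_\gamma(K,\varepsilon)}{\log(1/\varepsilon)},\qquad \overline p=\limsup_{\varepsilon\to0}\frac{\log\mathcal N_\gamma(K,\varepsilon)}{\log(1/\varepsilon)}.$$
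Logarithms are natural unless marked. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Example 2.1 (Bandits).** For $T=1$, the planner must find an $\varepsilon$-optimal arm. The complexity is of order $K\varepsilon^{-2}$ (Even-Dar, Mannor and Mansour, 2006; Mannor and Tsitsiklis, 2004).

**Example 2.2 (Optimal Stopping).** Let $K=2$, and let one action pay a known amount and end the process. The value is then an iterated expectation of the form $\max\{b_1,\mathrm E\max\{b_2,\mathrm E[\,\cdots\mid X_1]\}\}$.

## 3. Sample Complexity of Planning

**Theorem 3.1 (Finite Horizon).** *For all $K\ge2$, $T\ge1$ and $\varepsilon\in(0,1/32]$,*
$$c^T\ \le\ \frac{\mathcal N_T(K,\varepsilon)}{K^T\varepsilon^{-2}\,\big(1+T^{-1}\log(1/\varepsilon)\big)^{T-1}}\ \le\ C^T.$$

For each fixed horizon, Theorem 3.1 gives the exact order in $K$ and $\varepsilon$ jointly. To state the discounted result, define
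$$\chi=\frac{\log\big(1+K\gamma^2\log(e/\gamma)\big)}{\log(1/\gamma)}.$$

**Theorem 3.2 (Discounting).** *Let $K\ge2$ and $\gamma\in(0,1)$.*

1. *For $p\in(2,3]$, if $K\gamma^p\le c(p-2)$ then $\overline p\le p$, and if $K\gamma^p\ge C(p-2)$ then $\underline p\ge p$.*
2. *In all cases, $2+c\chi\le\underline p\le\overline p\le2+C\chi$.*

Theorem 3.2 shows that the exponent is strictly above two at every discount factor. For fixed $K$ and $\gamma\to0$, the excess is of order $K\gamma^2$. On the boundary $K\gamma^2=1$, it is of order $\log\log K/\log K$ for large $K$. The open-loop exponent equals two in both cases.

**Example 2.2 (Continued).** For $K=2$ and small $\varepsilon$, the hard models behind Theorem 3.1 are stopping problems. Optimal stopping with black-box sampling therefore has complexity of order $\varepsilon^{-2}\log^{T-1}(1/\varepsilon)$. The smoothness or near-tie conditions behind the known $\varepsilon^{-2}$ rates cannot simply be dropped.

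**Remark 3.1 (Implications for Regularized Planning).** Entropy regularization at temperature $\lambda$ changes the value by at most $\lambda\log K/(1-\gamma)$. Suppose the regularized value can be estimated with $B(\lambda)\varepsilon^{-2}$ calls for all $\varepsilon$. Taking $\varepsilon=\lambda$ and applying Theorem 3.2 gives $B(\lambda)\ge\lambda^{-c\chi+o(1)}$ as $\lambda\to0$.

## 4. Lower Bound

### 4.1. Models with Near Ties at Many Scales

Fix an integer $\ell\ge1$, and put
$$k=K-1,\qquad w=\frac1{4k\ell},\qquad\theta_j=2^{-j}\quad(j=0,\dots,\ell-1).$$
Let $\nu$ put mass $w/2$ on each of the points $\pm\theta_j$, and the remaining mass $\nu(0)\ge3/4$ on zero. Define
$$g(\pm\theta_j)=2^{-\ell}/\theta_j,$$
and choose $g(0)$ so that $\int g\,d\nu=0$. Since $\sum_jg(\theta_j)<1$, we have $|g|\le1/2$. Hence $\nu_\theta=(1+\theta g)\nu$ is a probability measure for each $\theta\in[-1,1]$.

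An *array of height $0$* with parameter $\theta$ is a sequence of independent bits with mean $1/2+\theta/4$. To form an *array of height $h+1$* with parameter $\theta$, draw hidden parameters $\vartheta_1,\vartheta_2,\dots$ independently from $\nu_\theta$. Then draw independent *subarrays* of height $h$ with these parameters. We write $\mathrm P_\theta$ and $\mathrm E_\theta$ for the resulting law and expectation.

Given a width $D$, each array defines an action.

- An action of height $0$ pays the next unused bit of its array and moves to an absorbing state with zero reward.
- An action of height $h+1$ pays nothing and moves to one of $D$ new states, chosen uniformly. Each of these states has $k$ actions of height $h$, defined by distinct subarrays. Its remaining action pays a constant $q_h(0)$ and moves to the absorbing state.

The constants are defined by $q_0(\theta)=1/2+\theta/4$ and
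$$q_{h+1}(\theta)=\gamma\,\mathrm E_\theta\max\{q_h(0),q_h(\vartheta_1),\dots,q_h(\vartheta_k)\}.\tag{4.1}$$
They lie in $[0,3/4]$. As $D\to\infty$, the value of an action of height $h$ with parameter $\theta$ tends to $q_h(\theta)$.

**Lemma 4.1 (Separation of Values).** *For $\theta\in[0,1]$,*
$$q_h(\theta)-q_h(0)\ge v_h\theta,\qquad v_h=\tfrac14\big(\gamma2^{-\ell-4}\big)^h.$$

### 4.2. Information under Adaptive Sampling

A *reading rule* is a finite deterministic decision tree that reads distinct bits of an array. Let $N$ be the number of bits it reads. A transcript $y$ lists the positions read and their values, and $\mathrm P_\theta(y)$ is the probability that the array agrees with $y$.

At height $0$, let $M_i$ be the $i$th bit minus $1/2$ if that bit has been read, and zero otherwise. At a positive height, let $y_i$ be the part of $y$ in subarray $i$, and put
$$M_i=\frac{\int g(\vartheta)\mathrm P_\vartheta(y_i)\,\nu(d\vartheta)}{\int\mathrm P_\vartheta(y_i)\,\nu(d\vartheta)}=\mathrm E_0[g(\vartheta_i)\mid y].\tag{4.2}$$
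In both cases $|M_i|\le1/2$, and independence gives
$$L_\theta:=\frac{\mathrm P_\theta(y)}{\mathrm P_0(y)}=\prod_i(1+\theta M_i).\tag{4.3}$$
Define
$$Z=\sum_iM_i,\qquad G=\sum_iM_i^2,\qquad\bar L_\theta=\tfrac12(L_\theta+L_{-\theta}).$$
Without a time index, these quantities refer to the final transcript.

**Lemma 4.2 (A Common Budget for All Scales).** *For every height and every reading rule,*
$$\sum_{j=0}^{\ell-1}\theta_j^{-2}\,\mathrm E_0\frac{(\bar L_{\theta_j}-1)^2}{1+\bar L_{\theta_j}}\le64\,\mathrm E_0G.$$

Bounding each term separately would give a right side proportional to $\ell$. Lemma 4.2 removes this factor, which is the source of the extra logarithm.

**Lemma 4.3 (Information per Sample).** *For every reading rule on an array of height $h$,*
$$\mathrm E_0G\le I_h\,\mathrm E_0N,\qquad I_h=\frac14\Big(\frac{32\cdot4^{-\ell}}{k\ell}\Big)^h.$$

The ratio $v_h^2/I_h$ gains a factor proportional to $\gamma^2k\ell$ in each period. The next result adds $d$ periods of deterministic search, so that it also contains the classical lower bounds.

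**Proposition 4.1 (Lower Bound).** *Let $\ell\ge1$ and $d,h\ge0$ be integers, and suppose that*
$$32\varepsilon\le\gamma^d\big(\gamma2^{-\ell-4}\big)^h.$$
*In the discounted problem, or with $\gamma=1$ and $T=d+h+1$, an $\varepsilon$-accurate planner needs at least*
$$\frac{k}{1152\,\varepsilon^2}\,(K\gamma^2)^d\Big(\frac{\gamma^2k\ell}{2^{13}}\Big)^h$$
*calls. This holds even if the planner knows the transition law and may call the simulator at any state.*

## 5. Estimation of the Optimal Value

In this section, rewards are rescaled by $1/T$ or by $1-\gamma$, so that all relevant $Q_h$ lie in $[0,1]$. Sections 5.1–5.3 fix an exponent $p\in(2,3]$.

### 5.1. Weighted Averages and Comparisons

Our recursion estimates weighted averages of $Q_h$. An *$h$-evaluator with constant $A$* takes an accuracy $\varepsilon>0$ and a finitely supported probability measure $\mu$ on state–action pairs whose states have been seen. It uses at most $A\varepsilon^{-p}$ calls in expectation and returns $\widehat Q$ with
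$$\mathrm E\Big|\widehat Q-\int Q_h\,d\mu\Big|\le\varepsilon.$$
Separate invocations use fresh randomness. Since $Q_0=0$, there is a $0$-evaluator with constant zero.

Suppose that an $h$-evaluator is available. At a state $x$, we compare an incumbent action $a$ with a challenger $b$ as follows.

**Algorithm 1 (Comparison at Scale $\sigma$ with Patience $m$).**

1. Draw $\xi$ uniformly from $(0,1)$ and set $\tau=\sigma\xi^{1/6}$. Start a counter at zero.
2. In each round, evaluate $Q_h(x,b)$ and $Q_h(x,a)$ at accuracy $\tau/16$. Add one to the counter if the first estimate exceeds the second by at least $2\tau$. Otherwise subtract one.
3. Reject $b$ as soon as the counter is negative. Accept $b$ if it survives $2m$ rounds.

Let $\Delta=Q_h(x,b)-Q_h(x,a)$. Call an acceptance *regular* if $\Delta>\tau$, and *spurious* otherwise.

**Lemma 5.1 (Comparison).** *Let $m\ge6$, $z=\Delta/\sigma$ and $\lambda=\min\{1,z_+^6\}$.*

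1. *The probability of a regular acceptance lies in $[2^{-10}\lambda,\lambda]$.*
2. *The probability of a spurious acceptance is at most $2^{1-m}/(1+z^6)$, and is zero if $z>1$.*
3. *The expected number of calls is at most $CA\sigma^{-p}(1+m^2\lambda)$.*

The random precision $\tau$ makes regular acceptance monotone in $\Delta$ up to a constant factor, whatever the bias of the evaluator.

### 5.2. Signed Weights for the Optimal Action

For integer $t$, put $\sigma_t=\exp(-t/(2^{20}K))$. Let $\mathbf 1_a$ be the $a$th unit vector of $\mathbb R^K$.

**Algorithm 2 (Signed Weights at State $x$ and Accuracy $\delta\in(0,1]$).**

1. Let $t_0<0$ be the largest integer with $\sigma_{t_0}^6\ge K$. Let $n\ge0$ be the least integer with $\sigma_n\le\delta$. Choose any action $a_{t_0}$.
2. Independently draw an integer $t^*\ge0$ with $\mathrm P(t^*\ge t)=\sigma_t^2$ for $t\ge0$.
3. For $t=t_0+1,\dots,\min\{n,t^*\}$, draw a uniform challenger. Compare it with $a_{t-1}$ at scale $\sigma_t$ with patience
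$$m_t=23+\big\lceil\log_2\big(K(n-t+1)^2\big)\big\rceil.$$
Let $a_t$ be the challenger if it is accepted, and $a_{t-1}$ otherwise.
4. Return
$$\omega=\mathbf 1_{a_0}+\sum_{t=1}^{\min\{n,t^*\}}\sigma_t^{-2}\big(\mathbf 1_{a_t}-\mathbf 1_{a_{t-1}}\big).$$

**Proposition 5.1 (Signed Weights).** *Write $\omega Q_h=\sum_a\omega_aQ_h(x,a)$. Algorithm 2 uses at most $CAK\delta^{2-p}/(p-2)$ calls in expectation, and*
$$|\mathrm E[\omega Q_h]-V_h(x)|\le2\delta,\qquad\mathrm E[(\omega Q_h)^2]\le C,\qquad\mathrm E\|\omega\|_1\le CK^{1/6}.$$
*If the search is instead always run to step $n$, it uses at most $CAK\delta^{-p}$ calls in expectation, and $\mathrm E[V_h(x)-Q_h(x,a_n)]\le2\delta$.*

The second moment in Proposition 5.1 grows with neither the number of scales nor the number of actions. The quantity $\omega Q_h$ is not observed, but it is linear in $Q_h$. The weights from many states can therefore be pooled and evaluated together.

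### 5.3. Recursion over the Horizon

**Algorithm 3 (Evaluation of $\int Q_{h+1}\,d\mu$ at Accuracy $\varepsilon$).**

1. If $\varepsilon\ge1$, return zero. Otherwise let $\widehat r$ be the average reward from $\lceil4\varepsilon^{-2}\rceil$ calls at pairs drawn from $\mu$. If $\gamma\le\varepsilon/2$, return $\widehat r$.
2. Put $\delta=c_1\varepsilon/\gamma$, where $c_1\le1/2$ is a small absolute constant. Sample $\lceil\delta^{-2}\rceil$ next states from pairs drawn from $\mu$, and run Algorithm 2 at each.
3. Average the resulting weights into a signed measure on state–action pairs. Write it as $u_+\mu_+-u_-\mu_-$, where $\mu_\pm$ are probability measures and $u_++u_-$ is its total variation norm.
4. Apply the $h$-evaluator to $\mu_\pm$ at accuracy $\delta K^{-1/6}$, obtaining $\widehat Q_\pm$. Return $\widehat r+\gamma(u_+\widehat Q_+-u_-\widehat Q_-)$.

**Proposition 5.2 (One Period).** *There is an absolute constant $C_1\ge1$ such that Algorithm 3 turns an $h$-evaluator with constant $A$ into an $(h+1)$-evaluator with constant*
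$$C_1\Big(1+\frac{K\gamma^p}{p-2}A\Big).$$

When $\chi$ is bounded away from zero, the following coarser result is enough.

**Proposition 5.3 (Large Exponents).** *For all $K\ge2$ and $\gamma\in(0,1)$,*
$$\overline p\le\max\Big\{8,\frac{\log(CK\log K)}{\log(1/\gamma)}\Big\}.$$

### 5.4. Discussion and Related Results

**Remark 5.1 (Weights in Place of Values).** Step 4 of Algorithm 3 passes weights forward in time, so that the final estimate is a weighted sum of observed rewards. For a fixed policy, this way of expressing an average of a value function is the dual representation studied by Chernozhukov, Newey and Semenova (2019). Here the weights also represent the unknown optimal policy. The random truncation in Algorithm 2 is the coupled-sum estimator of Rhee and Glynn (2015). Belomestny, Ladkau and Schoenmakers (2015) apply multilevel simulation to approximate stopping policies.

**Remark 5.2 (Sequential Search).** Random-walk tests for noisy comparisons appear in Feige, Raghavan, Peleg and Upfal (1994), and incumbent–challenger search for a best arm appears in Assadi and Wang (2020). Proposition 5.1 additionally controls the changes of the incumbent over all accuracies at once. The proof of Proposition 5.3 uses nested confidence intervals, a device related to Lepski (1990).

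**Remark 5.3 (Priors in the Lower Bound).** Priors with matching moments are standard for nonsmooth functionals; see Cai and Low (2011). The cost of an unknown scale in sequential testing is studied by Farrell (1964) and Chen and Li (2015). Lemmas 4.2 and 4.3 give a bound per expected sample, which is the form that can be iterated over periods.

## 6. Conclusions

We have determined the sample complexity of simulation-based planning at every fixed horizon, and the order of the excess exponent at every discount factor. Near ties between future actions impose a cost beyond those of averaging and search. Our constants are not optimized, and we do not find the discounted exponent exactly. In particular, whether it equals $\kappa$ when $\kappa$ is large remains open.

## Appendix A. Proofs for Section 4

**Proof of Lemma 4.1.** The case $h=0$ is immediate. Assume the claim at height $h$, and put $f=(q_h-q_h(0))_+$ and $F_\theta(u)=\nu_\theta(f>u)$. By (4.1),
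$$q_{h+1}(\theta)=\gamma q_h(0)+\gamma\int_0^\infty\big[1-(1-F_\theta(u))^k\big]\,du.$$
We have $f(0)=0$, and $0<g\le1/2$ at the nonzero atoms of $\nu$. Thus, for $\theta\in[0,1]$ and $u\ge0$,
$$F_0(u)\le F_\theta(u)\le\tfrac32\ell w\le\frac1{2k}.$$
On $[0,1/(2k)]$, the derivative of $F\mapsto1-(1-F)^k$ is at least $k/2$. Therefore
$$q_{h+1}(\theta)-q_{h+1}(0)\ge\frac{\gamma k\theta}2\int gf\,d\nu\ge\frac{\gamma k\theta}2\sum_{j}\frac w2\cdot\frac{2^{-\ell}}{\theta_j}\cdot v_h\theta_j=\gamma2^{-\ell-4}v_h\theta.\qquad\square$$

**Proof of Lemma 4.2.** A subscript $t$ refers to the transcript after $\min\{t,N\}$ bits.

**Step 1 (Maximal inequality).** Under $\mathrm P_0$, each $M_{i,t}$ is a martingale starting at zero. Only finitely many of them ever move, and at most one moves at each step. Hence $\mathrm E_0Z=0$, and both $\mathrm E_0Z^2$ and $\mathrm E_0G$ equal the expected sum of squared increments. Put $B=\max_t(Z_t^2+G_t)$. Doob's inequality, applied to $Z_t$ and to each $M_{i,t}$, gives
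$$\mathrm E_0B\le8\,\mathrm E_0G.\tag{A.1}$$

**Step 2 (One scale).** Fix $\theta\in(0,1]$. For $|u|\le1/2$ we have $u-u^2\le\log(1+u)\le u$. By (4.3),
$$e^{-\theta^2G_t}\cosh(\theta Z_t)\le\bar L_{\theta,t}\le\cosh(\theta Z_t).$$
On the event $\theta^2B\le1$, it follows that $-\theta^2G\le\bar L_\theta-1\le\theta^2Z^2$, and so $|\bar L_\theta-1|\le\theta^2B$.

On the event $\mathcal E=\{\theta^2B>1\}$, let $s$ be the first time that $\theta^2(Z_s^2+G_s)>1$. The increments of $Z_t$ are at most one in absolute value. Thus $\theta|Z_s|\le2$ and $\bar L_{\theta,s}\le\cosh2<4$. Since $\bar L_{\theta,t}$ is a $\mathrm P_0$-martingale, optional stopping gives $\mathrm E_0[\bar L_\theta1_{\mathcal E}]\le4\,\mathrm P_0(\mathcal E)$. Using $(u-1)^2/(1+u)\le1+u$ on $\mathcal E$, we obtain
$$\mathrm E_0\frac{(\bar L_\theta-1)^2}{1+\bar L_\theta}\le\mathrm E_0\big[\theta^4B^21\{\theta^2B\le1\}\big]+5\,\mathrm P_0(\theta^2B>1).\tag{A.2}$$

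**Step 3 (Sum over scales).** For every $B\ge0$, summing geometric series gives
$$\sum_j\theta_j^2B^2\,1\{\theta_j^2B\le1\}\le\tfrac43B,\qquad\sum_j\theta_j^{-2}\,1\{\theta_j^{-2}<B\}\le\tfrac43B.$$
By (A.2), the sum in the lemma is at most $8\,\mathrm E_0B$. Now apply (A.1). $\square$

**Proof of Lemma 4.3.** At height zero, $G=N/4$. Assume the claim at height $h$.

**Step 1 (One subarray).** Apply a reading rule to an array of height $h$ whose parameter $\vartheta$ is drawn from $\nu$. Write $\mathrm E_\nu$ for this mixture, and let $M$ be the posterior mean of $g(\vartheta)$. The likelihood ratio of the mixture to $\mathrm P_0$ is
$$L_\nu=\nu(0)+w\sum_j\bar L_{\theta_j}\ge w\sum_j(1+\bar L_{\theta_j}),$$
because $\nu(0)\ge\ell w$. Since $\int g\,d\nu=0$ and $L_0=1$,
$$M=L_\nu^{-1}\,w\sum_jg(\theta_j)(\bar L_{\theta_j}-1).$$
The Cauchy–Schwarz inequality, Lemma 4.2 and the induction hypothesis give
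$$\mathrm E_\nu M^2=\mathrm E_0[L_\nu M^2]\le w4^{-\ell}\sum_j\theta_j^{-2}\,\mathrm E_0\frac{(\bar L_{\theta_j}-1)^2}{1+\bar L_{\theta_j}}\le64\,w4^{-\ell}I_h\,\mathrm E_0N.$$
Also $\mathrm E_0N\le\frac43\mathrm E_\nu N$, because $\nu(0)\ge3/4$. Hence
$$\mathrm E_\nu M^2\le I_{h+1}\,\mathrm E_\nu N.\tag{A.3}$$

**Step 2 (All subarrays).** Consider a reading rule at height $h+1$, and let $N_i$ count the bits that it reads in subarray $i$. Under $\mathrm P_0$, the subarrays are independent, and each has the mixture law of Step 1. Condition on all subarrays other than $i$. The rule then induces a reading rule on subarray $i$, whose posterior mean is $M_i$ by (4.2). By (A.3), $\mathrm E_0M_i^2\le I_{h+1}\mathrm E_0N_i$. Summing over $i$ completes the induction. $\square$

**Proof of Proposition 4.1.**

**Step 1 (Hypotheses).** Put $b=\gamma^dq_h(0)$. One action at $x_0$, called safe, pays $b+4\varepsilon\le1$ and moves to the absorbing state. The other $k$ actions start deterministic $K$-ary trees with zero rewards. The $kK^d$ actions available after $d$ steps are actions of height $h$, built from independent arrays. For $d=0$, these are the $k$ non-safe actions at $x_0$.

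Under the null hypothesis, all $kK^d$ arrays have parameter zero. Under alternative $i$, array $i$ has parameter
$$\theta=\frac{8\varepsilon}{\gamma^dv_h}\le1,$$
and the others have parameter zero. Given the hidden parameters, this is a finite Markov decision process. Its transitions do not depend on those parameters.

**Step 2 (Reduction to testing).** Let $e_h$ be the supremum over $\vartheta$ of the mean absolute difference between $q_h(\vartheta)$ and the value of an action of height $h$ with parameter $\vartheta$. Then $e_0=0$ and $e_{h+1}\le ke_h+D^{-1/2}$. So, with probability $1-o(1)$ as $D\to\infty$, all $kK^d$ values are within $\varepsilon$ of their limits.

On this event, under the null, $V(x_0)=b+4\varepsilon$ and only the safe action is $\varepsilon$-optimal. Under an alternative, Lemma 4.1 gives $V(x_0)\ge b+7\varepsilon$, and the safe action is not $\varepsilon$-optimal. Either requirement in (2.2) therefore yields a test with both error probabilities at most $1/3+o(1)$. By Pinsker's inequality, the Kullback–Leibler divergence from the null law of the output to its law under any alternative is at least $2/9-o(1)$.

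**Step 3 (Divergence).** Suppose the planner makes at most $n$ calls. Under the null, some array $i$ has at most $n/(kK^d)$ bits read in expectation. Condition on the planner's randomness, the randomness of the transitions, and the other arrays. These have the same law under the null and under alternative $i$, and given them the planner is a reading rule on array $i$. By (4.3) and Lemma 4.3, its conditional divergence is
$$\mathrm E_0[-\log L_\theta]\le\mathrm E_0[-\theta Z+\theta^2G]\le\theta^2I_h\,\mathrm E_0N.$$
Averaging, applying data processing and letting $D\to\infty$ give $2/9\le\theta^2I_hn/(kK^d)$. The result follows from $v_h^2/I_h=\frac14(\gamma^2k\ell/2^{13})^h$. $\square$

## Appendix B. Proofs for Section 5

**Proof of Lemma 5.1.** Condition on $\tau$. The rounds are independent, and the estimated difference has mean absolute error at most $\tau/8$. Let $\rho$ be the probability of an upward step.

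If $\Delta\ge3\tau$, Markov's inequality gives $\rho\ge7/8$. The counter then ever becomes negative with probability at most $1/7$. For $\Delta>0$ we have $\mathrm P(\tau<\Delta)=\lambda$ and $\mathrm P(\tau\le\Delta/3)\ge3^{-6}\lambda$. Since $\frac67\,3^{-6}\ge2^{-10}$, part 1 follows.

If $\Delta\le\tau$, Markov's inequality gives $\rho\le1/(8(2-\Delta/\tau))\le1/8$. Acceptance requires at least $m$ upward steps among $2m$. Its probability is at most
$$(4\rho)^m\le2^{-m}(2-\Delta/\tau)^{-m}.$$
Since $\tau\le\sigma$, this case is impossible for $z>1$. For $z\in[0,1]$ the bound is at most $2^{-m}$, and for $z<0$ it is at most $2^{-m}(2+|z|)^{-6}$. This proves part 2.

The expected number of rounds is at most $1/(1-2\rho)\le2$ if $\Delta\le\tau$, and at most $2m$ otherwise. By Wald's identity and $p\le3$, the expected cost is at most
$$CA\sigma^{-p}\,\mathrm E\big[\xi^{-1/2}(1+m1\{\xi<\lambda\})\big]=2CA\sigma^{-p}(1+m\sqrt\lambda).$$
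Part 3 follows from $m\sqrt\lambda\le1+m^2\lambda$. $\square$

**Proof of Proposition 5.1.** We analyze the search run to step $n$, which is independent of $t^*$. Steps 1 and 2 control a potential. Step 3 bounds the moments, and Step 4 bounds the cost.

Write $Q(a)=Q_h(x,a)$, and label the actions so that $Q(1)\ge\dots\ge Q(K)$. Define
$$\Phi(a,\sigma)=\sigma^{-6}\sum_{i=1}^Ki^{-1/6}\big(Q(i)-Q(a)\big)_+^6,\qquad U(a,\sigma)=1-a^{-1/6}+\Phi(a,\sigma).$$
Put $U_t=U(a_t,\sigma_t)$ and $r_t=Q(1)-Q(a_t)$. Then $U_{t_0}\le2$ and $U_t\ge(r_t/\sigma_t)^6$.

**Step 1 (One comparison).** Condition on the history before step $t$, and write
$$a=a_{t-1},\qquad z_b=\frac{Q(b)-Q(a)}{\sigma_t},\qquad\lambda_b=\min\{1,(z_b)_+^6\},\qquad\Phi=\Phi(a,\sigma_t).$$
The numbers $\lambda_b$ are nonincreasing and vanish for $b\ge a$. For $b<a$, let $d_b=z_b\sum_{i\le b}i^{-1/6}z_i^5$. Then $d_b\ge z_1^5z_b$ and $d_b\ge b^{5/6}z_b^6$. Define
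$$W_t=\frac1K\sum_{b<a}\lambda_b\big(b^{-1/6}+d_b\big),\qquad\bar\lambda_t=\frac1K\sum_b\lambda_b.$$
We have
$$\Phi\le KW_t,\qquad\bar\lambda_t\le K^{1/6}W_t,\qquad\frac1K\sum_{b<a}\lambda_bz_1z_b\le W_t.\tag{B.1}$$
The first inequality follows from $\lambda_b(1+z_b^6)\ge z_b^6$, and the second from $b\le K$. For the third, note that $z_1z_b\le\max\{z_b,z_1^5z_b\}$ and $z_b\le b^{-1/6}(1+bz_b^6)$.

Three things change the potential. First, lowering the scale from $\sigma_{t-1}$ to $\sigma_t$ increases it by at most $6\Phi/(2^{20}K)\le2^{-17}W_t$.

Second, a regular acceptance of $b$ decreases it by at least $b^{-1/6}-a^{-1/6}+d_b$. Indeed, $z_i^6-(z_i-z_b)^6\ge z_i^5z_b$ for $i\le b$, and the other terms of $\Phi$ do not increase. For $a>1$, both $\lambda_bb^{-1/6}$ and $1-(b/a)^{1/6}$ are nonincreasing in $b$. The latter is at least $(1-b/a)/6$, whose average over $b<a$ is $1/12$. Chebyshev's sum inequality gives
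$$\sum_{b<a}\lambda_b\big(b^{-1/6}-a^{-1/6}\big)\ge\frac1{12}\sum_{b<a}\lambda_bb^{-1/6}.$$
By Lemma 5.1(1), the expected decrease from regular acceptances is at least $2^{-14}W_t$.

Third, after a spurious acceptance of $b$ the potential is at most
$$1+32\Phi+32Kz_b^6\le32(\Phi+K)(1+z_b^6).$$
Put $\eta_t=2^{1-m_t}$, so that $32K\eta_t\le2^{-17}(n-t+1)^{-2}$. By Lemma 5.1(2) and (B.1), the expected increase from spurious acceptances is at most $32K\eta_t(W_t+1)$.

**Step 2 (Summation).** Combining the three effects gives
$$\mathrm E[U_t-U_{t-1}]\le-2^{-15}\,\mathrm EW_t+2^{-17}(n-t+1)^{-2}.$$
Summing over $t_0<t\le n$ and using (B.1), we obtain
$$\mathrm E(r_n/\sigma_n)^6\le3,\qquad\sum_t\mathrm EW_t\le C,\qquad\sum_t\mathrm E\bar\lambda_t\le CK^{1/6}.\tag{B.2}$$

**Step 3 (Moments).** Averaging $\omega$ over $t^*$ gives $\mathbf 1_{a_n}$. The bias therefore has size $\mathrm Er_n\le2\delta$, which also proves the claim about $a_n$. Likewise,
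$$\mathrm E\|\omega\|_1\le1+2\sum_{t=1}^n\mathrm P(a_t\ne a_{t-1})\le1+2\sum_t(\mathrm E\bar\lambda_t+\eta_t)\le CK^{1/6}.$$
For the second moment, write
$$\omega Q_h-Q(a_0)=\sum_{t=1}^n1\{t^*\ge t\}\,\sigma_t^{-2}(r_{t-1}-r_t).$$
Given the search, the second moment of this sum is
$$\sum_{s,t=1}^n\sigma_{\min\{s,t\}}^{-2}(r_{s-1}-r_s)(r_{t-1}-r_t)=(r_0-r_n)^2+\sum_{t=1}^n\big(\sigma_t^{-2}-\sigma_{t-1}^{-2}\big)(r_{t-1}-r_n)^2.$$
Using $(u-v)^2\le u^2+v^2$ for $u,v\ge0$ and summing by parts, this is at most
$$2\sigma_n^{-2}r_n^2+\sum_{t=1}^n\sigma_t^{-2}\big(r_{t-1}^2-r_t^2\big).\tag{B.3}$$
The $t$th summand is zero after a rejection. If $b$ is accepted, it equals $z_1^2-(z_1-z_b)^2\le2z_1z_b$. By (B.1), regular acceptances contribute at most $2W_t$ in conditional expectation. Spurious acceptances have $z_b\le1$, and $z_1\le1+\Phi\le1+KW_t$. They contribute at most $2\eta_t(1+KW_t)\le2\eta_t+2W_t$. By (B.2), the expectation of (B.3) is at most $C$. Since $Q(a_0)\in[0,1]$, we get $\mathrm E[(\omega Q_h)^2]\le C$.

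**Step 4 (Cost).** Algorithm 2 executes step $t$ with probability $\min\{1,\sigma_t^2\}\le\sigma_t^2$. By Lemma 5.1(3), the expected cost is at most
$$CA\sum_t\sigma_t^{-\beta}\big(1+m_t^2\,\mathrm E\bar\lambda_t\big),\tag{B.4}$$
with $\beta=p-2$ for Algorithm 2 and $\beta=p$ for the full search.

Put $H=2^{20}K/\beta\ge K$. Since $\sigma_n\ge\delta/2$, we have $\sigma_t^{-\beta}\le8\delta^{-\beta}e^{-(n-t)/H}$. Moreover,
$$\sum_te^{-(n-t)/H}\le2H,\qquad\max_t\,e^{-(n-t)/H}m_t^2\le C(KH)^{1/3},$$
where the second bound uses $m_t^2\le C(K(n-t+1))^{1/3}$. By (B.2), the quantity (B.4) is at most
$$CA\delta^{-\beta}\big(H+K^{1/2}H^{1/3}\big)\le CAK\delta^{-\beta}/\beta.\qquad\square$$

**Proof of Proposition 5.2.** The case $\varepsilon\ge1$ is trivial. Otherwise, $\widehat r$ has mean absolute error at most $\varepsilon/2$ and costs at most $C\varepsilon^{-2}$ calls. This settles the case $\gamma\le\varepsilon/2$. In the remaining case, $\delta\le1$.

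By Proposition 5.1, the integral of $Q_h$ against the pooled signed measure is an average of $\lceil\delta^{-2}\rceil$ independent terms. Each has second moment at most $C$, and mean within $2\delta$ of $\mathrm EV_h(X_+)$. The average therefore has mean absolute error at most $C\delta$. Step 4 adds an error of at most $\mathrm E[u_++u_-]\,\delta K^{-1/6}\le C\delta$. The total error is at most $\varepsilon/2+C\gamma\delta$, which is at most $\varepsilon$ if $c_1$ is small enough.

The expected number of calls is at most
$$C\varepsilon^{-2}+2\delta^{-2}\Big(1+\frac{CAK\delta^{2-p}}{p-2}\Big)+2AK^{p/6}\delta^{-p}\le C_1\Big(1+\frac{K\gamma^p}{p-2}A\Big)\varepsilon^{-p}.\qquad\square$$

**Proof of Proposition 5.3.** Fix $p\ge8$. Suppose that, for every $\varepsilon>0$, each $Q_h(x,a)$ can be estimated within $\varepsilon$ with probability $3/4$, at expected cost $A\varepsilon^{-p}$. We construct such an estimator for $Q_{h+1}$. We may assume $\varepsilon<1$.

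**Step 1 (Nested intervals).** For $s_0>0$ to be chosen, let $s_j=s_0e^{j/p}$, and let $J\ge0$ be the least index with $s_J\ge1$. Put $d_j=s_{j+1}-s_j\le2s_0e^{j/8}/p$.

At a state $x$, take the median of $C(\log K+j)$ estimates at accuracy $s_j$ for each action, and maximize over actions. The result $\widehat V_j$ is within $s_j$ of $V_h(x)$, except with probability $e^{-j}$. Set $Y_J=0$. For $j=J-1,\dots,0$, let $Y_j$ be the projection of $\widehat V_j$ on $[Y_{j+1}-d_j,Y_{j+1}+d_j]$.

Let $E_j=(|Y_j-V_h(x)|-s_j)_+$. Then $E_J=0$ and $E_j\le E_{j+1}+2d_j$. If $\widehat V_j$ is within $s_j$ of $V_h(x)$, then $E_j\le E_{j+1}$. This is clear if the projection is inactive. If it binds at the upper endpoint, then
$$V_h(x)-s_j-E_{j+1}\le Y_{j+1}+d_j=Y_j\le\widehat V_j\le V_h(x)+s_j,$$
and the lower endpoint is symmetric. Hence
$$\mathrm E|Y_0-V_h(x)|\le s_0+2\sum_je^{-j}d_j\le s_0(1+C/p).$$

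**Step 2 (Multilevel average).** For each $j<J$, average $n_j=\lceil e^{j/2}\rceil$ independent copies of $Y_j-Y_{j+1}$, each computed at a fresh next state. The sum of these averages has mean $\mathrm EY_0$, and variance at most $\sum_jd_j^2/n_j\le Cs_0^2/p^2$. Its expected cost is at most
$$\sum_{j<J}n_j\Big(1+CAKs_0^{-p}\sum_{i\ge j}(\log K+i)e^{-i}\Big)\le C(1+AK\log K)s_0^{-p},$$
where we used $e^j\le s_0^{-p}$ for $j<J$.

Multiply this sum by $\gamma$ and add the average of $\lceil p^2\varepsilon^{-2}\rceil$ rewards. By Chebyshev's inequality, with probability $3/4$ the error is at most $\varepsilon/p+\gamma s_0(1+C/p)$. Choose $s_0$ so that this equals $\varepsilon$. Then $s_0^{-p}\le C\gamma^p\varepsilon^{-p}$, and the new cost constant is at most
$$C_2\big(p^2+\gamma^pAK\log K\big)$$
for an absolute constant $C_2$.

**Step 3 (Conclusion).** If $2C_2\gamma^pK\log K\le1$, the constants are bounded uniformly in $h$. Choose $h$ with $\gamma^h\le\varepsilon/4$. Using medians, estimate every $Q_h(x_0,a)$ within $\varepsilon/4$, with joint probability $0.9$. Return the largest estimate and its action. Stopping at ten times the bound on the expected cost adds at most $0.1$ to the failure probability. Thus $\overline p\le p$. $\square$

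## Appendix C. Proofs for Section 3

We first record how an evaluator yields a planner. Given an $h$-evaluator with constant $A$, run the full search of Proposition 5.1 at $x_0$ with $\delta=\varepsilon/30$. Return $a_n$, together with an evaluation of $Q_h(x_0,a_n)$ at accuracy $\delta$. The suboptimality of $a_n$ plus the evaluation error has mean at most $\varepsilon/10$. So (2.2) holds for $(Q_h,V_h)$ with probability $0.9$. Stopping at ten times the bound on the expected cost leaves a success probability of $0.8$, with at most
$$CAK\varepsilon^{-p}\tag{C.1}$$
calls.

**Proof of Theorem 3.1.** Put $u=1+T^{-1}\log(1/\varepsilon)$.

**Step 1 (Upper bound).** Take $p=2+1/u$, so that $\varepsilon^{-p}\le e^T\varepsilon^{-2}$. Iterating Proposition 5.2 from $A=0$ gives a $T$-evaluator with constant at most $TC_1(C_1Ku)^{T-1}$. Apply (C.1) at accuracy $\varepsilon/T$ to undo the rescaling. The number of calls is at most $C^TK^Tu^{T-1}\varepsilon^{-2}$.

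**Step 2 (Lower bound).** For $T=1$, use Proposition 4.1 with $d=h=0$. For $T\ge2$, put
$$\ell_0=\Big\lfloor\frac{\log_2(1/(32\varepsilon))}{T-1}\Big\rfloor-4,$$
so that $u\le7\max\{\ell_0,1\}$. If $\ell_0\ge1$, use Proposition 4.1 with $\ell=\ell_0$, $d=0$ and $h=T-1$. Otherwise use $d=T-1$ and $h=0$. Since $k\ge K/2$, both cases give at least $c^TK^Tu^{T-1}\varepsilon^{-2}$ calls. $\square$

**Proof of Theorem 3.2.** Put $\alpha=\log(1/\gamma)$. Rescaling the rewards does not change the exponents.

**Step 1 (Part 1).** If $2C_1K\gamma^p\le p-2$, Proposition 5.2 gives an $h$-evaluator with constant $2C_1$ for every $h$. Take $h$ with $\gamma^h\le\varepsilon/4$, and apply (C.1) at accuracy $\varepsilon/2$. This proves $\overline p\le p$.

For the converse, fix $\ell$ and apply Proposition 4.1 with $d=0$ and the largest admissible $h$. Letting $\varepsilon\to0$ gives
$$\underline p\ge2+\frac{\log(K\gamma^2\ell/2^{14})}{\log(2^{\ell+4}/\gamma)}.$$
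The right side is at least $p$ when $K\gamma^p\ell\ge2^{14+(\ell+4)(p-2)}$. For $\ell=\lceil1/(p-2)\rceil$ we have $(\ell+4)(p-2)\le6$. Hence $K\gamma^p\ge2^{20}(p-2)$ suffices.

**Step 2 (Upper bound in part 2).** Put $y=K\gamma^2(1+\alpha)$, so that $\alpha\chi=\log(1+y)$. Let $s=2C_1\chi$. Since $(1+y)\log(1+y)\ge y$,
$$s\gamma^{-s}=\frac{2C_1}{\alpha}(1+y)^{2C_1}\log(1+y)\ge\frac{2C_1y}{\alpha}\ge2C_1K\gamma^2.$$
If $s\le1$, Step 1 gives $\overline p\le2+s$. If $s>1$, then $\chi$ is bounded below by an absolute constant. In that case Proposition 5.3 and $\kappa=2+\log(K\gamma^2)/\alpha\le2+\chi$ give $\overline p\le8+C\kappa\le C\chi$.

**Step 3 (Lower bound in part 2).** Since $\gamma^2(1+\alpha)\le1$, we have $\chi\le\log(1+K)/\alpha\le2\kappa$. Proposition 4.1 with $h=0$ and the largest admissible $d$ gives $\underline p\ge\kappa$. If $\kappa\ge3$, it follows that $\underline p-2\ge\kappa/3\ge\chi/6$.

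If $\kappa<3$, then $\chi<6$ and $\alpha>(\log2)/3$, so that $1+\alpha\le6\alpha$. Let $s=2^{-23}\chi\le1$. Since $\sqrt{1+y}\,\log(1+y)\le y$,
$$s\gamma^{-s}\le2^{-23}y/\alpha\le2^{-20}K\gamma^2.$$
Step 1 now gives $\underline p\ge2+s$. $\square$
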